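# Limits of efficient approximability for the Euclidean Capacitated Vehicle Routing Problem with many Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Euclidean Capacitated Vehicle Routing Problem with Time Windows (CVRPTW) with unit demands and disjoint windows. It is known to have Efficient Polynomial Time Approximation Schemes (EPTAS) when the capacity $q$, the number of windows $p$, and the number of depots are fixed. We prove that, if $p$ and $q$ belong to the input, there is no EPTAS unless FPT = W[1], even on a line with a single depot. In every fixed dimension $d\ge2$, the Exponential Time Hypothesis (ETH) excludes the running time $f(\varepsilon)\,n^{\varepsilon^{-(d+1)}/\log^C(1/\varepsilon)}$ for some constant $C$. This bound persists if the algorithm only has to compete with solutions of at most $K$ routes and $f$ may depend on $K$. For this version with a single depot, we give a scheme with running time $f(K,\varepsilon)\,n^{O(\varepsilon^{-(d+1)})}$. Under ETH, its exponent is therefore optimal up to a polylogarithmic factor for $d\ge 2$.

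*Keywords:* Capacitated Vehicle Routing Problem, Time Windows, Efficient Approximation Schemes, Lower Bounds

## 1. INTRODUCTION

In the Capacitated Vehicle Routing Problem (CVRP), which goes back to (Dantzig and Ramser, 1959), $n$ customers are to be served at minimum cost by vehicles of capacity $q$. In its extension CVRPTW, each customer belongs to one of $p$ disjoint *time windows*, and every route must respect their order.

For the plane with $m$ depots, M. Khachay and Yu. Ogorodnikov announced two approximation schemes (Khachay and Ogorodnikov, 2019a). For fixed $p$, $q$, and $m$, both are EPTAS, i.e. they run in time $f(\varepsilon)n^{O(1)}$. For fixed $m$, the second one stays polynomial as long as $p^3q^4=O(\log n)$. It is natural to ask whether the restrictions on $p$ and $q$ can be dropped while the scheme remains efficient.

In this paper, we give a negative answer under standard complexity assumptions, already for a single depot and $p,q\le n^\beta$ with any fixed $\beta>0$. We also show that, under ETH, the exponent of $n$ in any planar scheme for arbitrary $p$ and $q$ must grow almost like $\varepsilon^{-3}$. For a single depot and a bounded fleet, we give a scheme with exponent $O(\varepsilon^{-3})$.

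### 1.1 Related work

For the planar CVRP, Polynomial Time Approximation Schemes (PTAS) for successively larger capacities were obtained in (Haimovich and Rinnooy Kan, 1985; Asano et al., 1997; Adamaszek et al., 2010). The second of these papers also treats the bounded fleet case $q=\Omega(n)$ by the method of (Arora, 1998). For arbitrary $q$, a quasi-polynomial scheme was given in (Das and Mathieu, 2015), and the running time was reduced to $n^{f(\varepsilon)\log\log n}$ in (Sitters, 2025).

For the CVRPTW, a quasi-polynomial scheme for a constant number of windows appears in (Song et al., 2016). A single-depot PTAS for a wider, but still subpolynomial, range of $p$ and $q$ was proposed in (Khachay and Ogorodnikov, 2019b).

As far as we know, the earlier lower bounds for approximation schemes in this geometric setting are inherited from the Traveling Salesman Problem (see Kisfaludi-Bak et al., 2021). They restrict the factor $f(\varepsilon)$ and are compatible with an EPTAS. The W[1]-hardness results of (Döring et al., 2025) concern exact capacitated routing in graphs.

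The use of parameterized hardness against approximation schemes is due to (Cesati and Trevisan, 1997) and, in its quantitative geometric form, to (Marx, 2007). Our second bound starts from a theorem of (Bafna et al., 2025). We encode identities by numbers of different magnitudes, as in the classical reductions to numerical matching (Garey and Johnson, 1979).

Section 2 states the problem and the hardness results we use. Section 3 introduces the gadget common to both reductions. Sections 4 and 5 prove the lower bounds for the line and for $d\ge2$. Section 6 presents the nearly matching scheme, and Section 7 lists open questions.

## 2. PROBLEM STATEMENT

An instance consists of $n$ unit-demand *customers* and one *depot* in $\mathbb R^d$, a capacity $q$, and a partition $X_1\cup\dots\cup X_p$ of the customers into consecutive time windows. A *feasible route* leaves the depot, serves at most $q$ customers in non-decreasing order of their windows, and returns. Its *load* is the number of customers served. A solution $S$ is a collection of feasible routes serving each customer once. Its cost $w(S)$ is their total Euclidean length.

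This is the case $m=1$ of both settings, CVRPTW1 and CVRPTW2, of (Khachay and Ogorodnikov, 2019a), so our lower bounds apply to both. We allow customers to share a location; the remark after Theorem 2 shows that this is inessential. The dimension $d$ is fixed, and $f$ always denotes a computable function.

In the *fleet version*, we are also given an integer $K\ge n/q$. Let $\mathrm{OPT}_K$ be the least cost of a solution with at most $K$ routes. The goal is to find a solution, with any number of routes, of cost at most $(1+\varepsilon)\mathrm{OPT}_K$. Every $(1+\varepsilon)$-approximation algorithm for the CVRPTW solves the fleet version.

We reduce from the following *Agreement* problem. We are given a graph $G=(V,E)$ with all degrees between $1$ and $\Delta$, an integer $\sigma\ge1$, and a map $\varphi_{uv}\colon\{0,\dots,\sigma\}\to\{0,\dots,\sigma\}$ for each ordered pair of adjacent vertices. A labeling $(a_v)_{v\in V}$ *satisfies* the edge $uv$ if $\varphi_{uv}(a_u)=\varphi_{vu}(a_v)$.

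**Fact 1.** For $\Delta=4$, deciding whether all edges can be satisfied is W[1]-hard with the parameter $|V|$.

Indeed, Grid Tiling (Marx, 2007; Cygan et al., 2015, Chapter 14) is a special case. There, $G$ is a grid, labels name pairs from given lists, and $\varphi_{uv}$ returns a coordinate of the pair.

**Fact 2.** Under ETH, there are constants $\Delta,\gamma,C_0>0$ such that no algorithm can, for all large $|V|$ and in time $f(|V|)\,\sigma^{|V|/\log^{C_0}|V|}$, distinguish satisfiable instances from those where every labeling violates at least $\gamma|E|$ edges.

The corresponding statement for binary constraint satisfaction with $k$ variables, $O(k)$ constraints, alphabet $\Sigma$, a constant gap, and time $f(k)|\Sigma|^{k/\log^{O(1)}k}$ is the main theorem of (Bafna et al., 2025). By (Dinur, 2007, Lemma 4.1), the constraint graph can be given constant degree over the same alphabet, with constant-factor losses in size and gap. Then subdivide each constraint by a vertex whose labels are its satisfying pairs. This gives Fact 2.

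Below, $\Delta$ is a constant and $h=\Delta+2$.

## 3. THE RELAY GADGET

The gadget rests on three points.

(i) In a *relay*, several vehicles standing in a row each advance by one position. The moments when they advance do not affect the cost, but determine the loads.

(ii) Two *guard* vehicles with no spare capacity force these moments to coincide. The common moment is the label of a vertex.

(iii) A vehicle that works in the relays of two adjacent vertices compares their labels.

### 3.1 Construction

A *track* is the name of an intended vehicle. There are two guard tracks $\alpha_v,\omega_v$ for each vertex $v$, and a track $(u,v)$ for each ordered pair of adjacent vertices. Their number is $K=2|V|+2|E|$.

Let $v$ have neighbors $v_1,\dots,v_{c-1}$, so $2\le c\le h-1$. It receives two relays, whose *seats* $0,\dots,c$ are occupied as follows.

| | seat $0$ | seat $i$, $0<i<c$ | seat $c$ |
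|---|---|---|---|
| first relay | $\alpha_v$ | $(v,v_i)$ | $\omega_v$ |
| second relay | $\omega_v$ | $(v_i,v)$ | $\alpha_v$ |

Thus every track has a seat in one first relay and in one second relay. Each relay uses equally spaced collinear *sites* $s_0,\dots,s_{c+1}$. The vehicle in seat $i$ is meant to advance from $s_i$ to $s_{i+1}$.

Each reduction will arrange the relays in space and time and choose distinct positive integer *tags* $g(\tau)$ for the tracks. It will also add $\nu\ge1$ *auxiliary* customers, each attributed to one track; $\nu_\tau$ of them are attributed to $\tau$. Put

$$U=26\nu,\quad W=2\Delta\sigma U,\quad \lambda=40h\sigma W,\quad M=2\lambda\max_\tau g(\tau),\quad q=100h^2M. \tag{1}$$

For the vertex $v$, $1\le i\le c$, and $0\le a\le\sigma$, define

$$N_i(a)=Wa+U\sum_{j=i}^{c-1}\varphi_{vv_j}(a),\qquad N'_i(a)=Wa+U\sum_{j=1}^{i-1}\varphi_{vv_j}(a).$$

All increments of these functions lie in $[W/2,3W/2]$. Moreover, $N_1=N'_c$ and $N_c=N'_1$. Set $N_0=N_{c+1}=0$ and $\kappa_i=N_{i+1}(\sigma)-N_i(0)$, and likewise with primes. Primed quantities refer to second relays.

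A relay occupies consecutive time windows, each of which has all its customers at one site. They come in the following order.

1. For $i=c,\dots,0$, one window at $s_i$, the *opening block* of seat $i$.
2. The *core*, consisting of steps $a=1,\dots,\sigma$. Step $a$ has, for $i=c,\dots,1$, one window with $N_i(a)-N_i(a-1)$ customers at $s_i$. A second relay uses $N'_i$ instead.
3. For $i=c,\dots,0$, one window at $s_{i+1}$, the *closing block* of seat $i$.

If $\tau$ occupies seat $i$, the blocks have the following sizes, all positive by (1).

| | opening block | closing block |
|---|---|---|
| first relay | $q/5+iM-\lambda g(\tau)-\kappa_i$ | $q/5-iM$ |
| second relay | $3q/10+ihM+\lambda g(\tau)-\kappa'_i-\nu_\tau$ | $3q/10-ihM$ |

### 3.2 Properties

Fix a solution. We use three notions.

- A relay is *regular* if exactly $c+1$ routes serve its customers, and each of them does so in non-decreasing order of the site index and serves one opening and one closing block in full.
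- A route *follows* $\tau$ if both relays of $\tau$ are regular, the route serves the four blocks of $\tau$, and it takes part in no other relay.
- A vertex is *proper* if every track of its two relays is followed by a route.

In the first relay of a proper vertex, the route of seat $i$ serves only $s_i$ and $s_{i+1}$. Let $z_i$ be $N_i(0)$ plus the number of core customers it serves at $s_i$, with $z_0=z_{c+1}=0$. This route serves $\kappa_i+z_i-z_{i+1}$ core customers. Define $z'_i$ similarly. If $\tau$ occupies seats $i$ and $j$ in a first and a second relay of proper vertices, its route has load

$$q+(z_i-z_{i+1})+(z'_j-z'_{j+1})+(\text{auxiliary customers served})-\nu_\tau. \tag{2}$$

A labeling $(a_v)$ defines a *canonical assignment* of customers to tracks. Each track receives its blocks and its auxiliary customers. In a relay of $v$, seat $i$ also receives the core customers at $s_i$ in steps $1,\dots,a_v$ and those at $s_{i+1}$ in later steps.

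**Lemma 1.** We have $n=Kq$. If a labeling satisfies all edges, its canonical assignment gives exactly $q$ customers to every track.

*Proof.* Formula (2) applies with $z_i=N_i(a_v)$ and $z'_i=N'_i(a_v)$. Both guards get $q$ customers, since $N_1=N'_c$ and $N_c=N'_1$. The track $(u,v)$ gets $q+U(\varphi_{uv}(a_u)-\varphi_{vu}(a_v))$, so $(u,v)$ and $(v,u)$ together always get $2q$. ∎

**Lemma 2.** For any solution, some labeling satisfies all edges between proper vertices.

*Proof.* Let $v$ be proper. Extend $N_i,N'_i$ linearly between integers, and define $\theta_i,\theta'_i\in[0,\sigma]$ by $N_i(\theta_i)=z_i$ and $N'_i(\theta'_i)=z'_i$ for $1\le i\le c$.

Suppose that $i<c$ and $\theta_i>a-1$ for an integer $a\ge1$. Then the route of seat $i$ serves $s_i$ in step $a$ or later. All windows at $s_{i+1}$ in steps $1,\dots,a$ come earlier. As this route never moves back, they are served entirely by the route of seat $i+1$. Hence $\theta_{i+1}\ge\lceil\theta_i\rceil$, and likewise $\theta'_{i+1}\ge\lceil\theta'_i\rceil$.

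Applied to the guards, (2) gives $z_c\le z'_1+\nu$ and $z'_c\le z_1+\nu$. Put $\xi=2\nu/W$ and $a_v=\lceil\theta_1\rceil$. Since $N_c=N'_1$, $N'_c=N_1$, and all slopes are at least $W/2$,

$$\theta_1\le a_v\le\theta_2\le\dots\le\theta_c\le\theta'_1+\xi\le\dots\le\theta'_c+\xi\le\theta_1+2\xi .$$

So every $\theta_i,\theta'_i$ is within $2\xi$ of $a_v$. All slopes are at most $3W/2$, whence $|z_i-N_i(a_v)|\le6\nu$ and $|z'_i-N'_i(a_v)|\le6\nu$.

If $u$ and $v$ are adjacent and proper, (2) for the track $(u,v)$ now yields

$$U\bigl(\varphi_{uv}(a_u)-\varphi_{vu}(a_v)\bigr)\le25\nu<U.$$

Thus $\varphi_{uv}(a_u)\le\varphi_{vu}(a_v)$. The track $(v,u)$ gives the opposite inequality. ∎

**Lemma 3.** A feasible route takes part in at most two regular relays. Suppose that it takes part only in regular relays and its load exceeds $q-\lambda K/2$. Then it takes part in exactly one first and one second relay, and in each it serves both blocks of one seat. The tracks $\tau$ and $\tau'$ of these two seats satisfy

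$$g(\tau)-K<g(\tau')\le g(\tau).$$

If the load equals $q$, then $\tau'=\tau$.

*Proof.* The number of core customers that a route serves in a relay differs from any $\kappa_i$ or $\kappa'_i$ by at most $2h\sigma W=\lambda/20$. Hence a regular first relay contributes $0.4q$ to the load, and a regular second relay contributes $0.6q$, each up to an error of $h^2M=0.01q$. This proves the first claim.

Since $\lambda K/2\le M/4$ and $\nu<0.01q$, a load in $(q-\lambda K/2,\,q]$ requires one relay of each kind. Let the route serve the opening and closing blocks of seats $i,i'$ in the first relay and of seats $j,j'$ in the second. Let $\tau,\tau'$ be the tracks of seats $i,j$. Up to an error of $\lambda/8$, the load is

$$q+M\bigl((i-i')+h(j-j')\bigr)+\lambda\bigl(g(\tau')-g(\tau)\bigr).$$

The last term and the error together are smaller than $M/2$ in absolute value. So the coefficient of $M$ vanishes. As $|i-i'|<h$, this means $i=i'$ and $j=j'$. The remaining claims follow because the tags are distinct integers. ∎

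## 4. LOWER BOUND ON THE LINE

Put the depot at $0$ and the sites at $1,2,3,\dots$, so that the relays occupy disjoint intervals and all first relays lie to the left of all second relays. At most $3K$ sites are used. In time, the first relays come from right to left, and then the second relays come from right to left. Use the tags $1,\dots,K$.

Let $F$ be the set of the $K$ sites of closing blocks of second relays, and let

$$B=2\sum_{s\in F}s\le6K^2.$$

The instance ends with $B+1$ *sweeps*. A sweep consists of one auxiliary customer at each point of $F$, each in its own window. It is attributed to the track whose closing block lies there. By (1), $n=K^{O(1)}\sigma^2$.

**Theorem 1.** Unless FPT = W[1], the single-depot CVRPTW on a line, with $p$ and $q$ in the input, has no $(1+\varepsilon)$-approximation algorithm with running time $f(\varepsilon)n^{O(1)}$.

*Proof.* Suppose that all edges can be satisfied. By Lemma 1, the canonical assignment is feasible. Each of its routes moves right to a point of $F$ and returns, so the cost is $B$.

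Conversely, let $w(S)\le B$. If a route serves two customers of one sweep, it travels at least $1$ within that sweep. Hence some sweep is served by $K$ different routes. The route serving $s\in F$ in this sweep has length at least $2s$. It follows that there are no other routes, and that every route moves only to the right until this sweep.

By the right-to-left order of relays and blocks, a route takes part in at most one first relay, where it meets at most one opening and one closing block. The first relays have $K$ blocks of each kind, and there are $K$ routes. So all first relays are regular, and the same argument applies to the second relays.

As $n=Kq$, all loads equal $q$. By Lemma 3, each route follows a track, so all vertices are proper. By Lemma 2, all edges can be satisfied.

Costs are integers. Therefore a $(1+\varepsilon)$-approximation with $\varepsilon=1/(12K^2)$ decides the Agreement instance. Since $K\le h|V|$, Fact 1 completes the proof. ∎

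## 5. IMPROVED LOWER BOUND IN DIMENSION $d\ge2$

Let $k=\lceil|V|^{1/(d+1)}\rceil$. We construct an instance of cost $O(kK)$ in which every violated edge costs $\Omega(1)$ on average. The construction uses three ideas.

(i) A cube of side $O(k)$ has room for about $k^d$ well separated relays. We therefore run the relays in $2k$ sessions. An additional vehicle costs $\Theta(k)$ and, without further expense, disturbs at most one relay per session.

(ii) Between relays, vehicles move along dense trails of customers, whose cost every solution must pay.

(iii) About $k$ vehicles must wait at each parking lot, and vehicles can exchange roles in lots and on trails almost for free. The tags ensure that an exchange either overloads a vehicle or wastes $\Omega(q/k)$ of its capacity.

### 5.1 Construction

*Stations.* A *place* is a point $o\in100h\cdot\{1,\dots,2hk\}^d$. It has sites $s_i=o+10i\,\mathbf e_1$ and *lots* $\hat s_i=s_i+50h\,\mathbf e_2$ for $0\le i\le h$. The *garage* is the origin. Sites, lots, and the garage are called *stations*. They all lie in $10\mathbb Z^d$.

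*Batches.* Split $V$ into groups $V_1,\dots,V_k$ of size at most $k^d$. A track belongs to *batch* $b$ if its first relay belongs to a vertex of $V_b$. Each batch has at most $hk^d$ tracks.

Assign the second relays to places greedily, so that each place gets at most $k$ relays and no two relays at one place contain tracks of a common batch. A relay conflicts with at most $h^2k^d$ others, and at most $k^d$ places are full, so a place is always available.

The *lot of a track* is $\hat s_j$ at the place of its second relay, where $j$ is its seat in that relay. By construction,

$$\text{different tracks of one batch have different lots.} \tag{3}$$

*Trails.* Let $\eta=1/(8K^2)$. A *trail* from a station $A$ to a station $A'$ is a simple path of length $O(k)$ in the integer lattice. It carries auxiliary customers at spacing $\eta$, including both ends. They occupy consecutive windows, one customer each, in their order along the path. We require the following.

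(T) The first five and the last five units of a trail are straight. It comes closer than $5$ to a station only while leaving its origin along the former or approaching its destination along the latter.

To obtain such a path, go from $A$ to $A+5\mathbf e_2$. Change the coordinates one at a time, starting with the first, to reach $A'+5\mathbf e_1+5\mathbf e_2$. Continue to $A'+5\mathbf e_2$ and to $A'$, and erase loops. From a lot $\hat s_j$ to its site $s_j$, we use the straight segment instead.

*Sessions.* Time is divided into $2k$ sessions of the form

> entry trails, checkpoint, relays, checkpoint, exit trails, checkpoint.

Within each part, the trails or relays come one after another in any order. A track in seat $i$ of a relay of the session has an entry trail ending at $s_i$ and an exit trail starting at $s_{i+1}$. For $1\le b\le k$, the sessions are as follows.

- Session $b$ runs the first relays of $V_b$ at distinct places. Each entry trail starts at the garage, and each exit trail ends at the lot of its track.
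- Session $k+b$ runs, at each place, the $b$-th second relay assigned to it, if any. Each entry trail starts at the lot of its track, and each exit trail ends at the garage.

Number the tracks $1,\dots,K$ in the time order of their trails to the lots. If track $\tau$ has number $j$ and batch $b$, set $g(\tau)=j+2Kb\le3kK$.

*Checkpoints.* At a checkpoint, each track has an intended station; it is the garage before its first trail and after its last one. The *spot* of track number $j$ is this station if it is a site, and this station shifted by $j\eta\,\mathbf e_1$ otherwise. The $K$ spots are at least $\eta$ apart. A checkpoint consists of $H$ sweeps. Each sweep has one auxiliary customer at every spot, each in its own window. Customers of trails and spots are attributed to the corresponding tracks.

*Depot.* Let $L=O(kK)$ be the total length of the $4K$ trails. Choose an integer $D=\Theta(k)$ with $D\ge11hk$ and $DK\ge L+21K$, and put the depot at $-D\mathbf e_1$. Every customer is at distance at least $D$ from it. Set

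$$B=2DK+L+20K,\qquad H=3DK/\eta+1.$$

Then $B+K\le3DK$, and again $n=K^{O(1)}\sigma^2$.

Suppose that all edges can be satisfied. In the canonical assignment, each route pays $2D$, the length of its four trails, $20$ in its relays, and at most six shifts of length at most $1/(8K)$. By Lemma 1,

$$\mathrm{OPT}_K\le B+1. \tag{4}$$

### 5.2 Analysis

**Lemma 4.** Let $S$ be a solution with $w(S)\le B+K$, and let $\Gamma=w(S)-B+1$. Then $\Gamma\ge0$, and all but $O(\Gamma)$ vertices are proper.

*Proof.* Let $S$ have $K+\mu$ routes. We have $\mu\ge0$ because $n=Kq$, and $K+\mu\le2K$ because each route costs at least $2D$.

By the choice of $H$, every checkpoint has a sweep served by $K$ different routes. Choose one such sweep in each checkpoint. The other $\mu$ routes are *spare* at this checkpoint.

*Step 1: accounting for the cost.* The *active period* of a session runs from the chosen sweep of its first checkpoint to the chosen sweep of its second, inclusive. The *zone* of a relay is the set of customers of this period located at its sites.

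We divide the arcs of $S$ into four classes: depot arcs, arcs within one trail, arcs within one zone, and the remaining *stray* arcs. Let $Z$ be the total length of the stray arcs.

The depot arcs cost at least $2D(K+\mu)$. Each route serves its share of a trail consecutively. So a trail of length $l$ contains at least $l/\eta-2K$ arcs, each of length at least $\eta$. All trail arcs together cost at least $L-8K^2\eta=L-1$.

A *visit* is a maximal run of consecutive customers of a route within one zone. Each zone has exactly $c+1$ *initial* visits, namely those starting in the first sweep of the active period. Other visits are *intrusions*. Let $I$ be their total number.

If an intrusion begins with the first customer of its route in the active period, this route is spare at the first checkpoint of the session. Otherwise the intrusion is entered from another zone, or from a spot of a lot or the garage, by a stray arc of length at least $50h$. Therefore

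$$I\le2k\mu+Z/(50h). \tag{5}$$

In a zone without intrusions, the $c+1$ visits start at $s_0,\dots,s_c$ and end at $s_1,\dots,s_{c+1}$ in some order. They cost at least $10(c+1)$, and at least $20$ more if some arc decreases the site index. Let $J$ count the zones that have such an arc but no intrusion.

The numbers $10(c+1)\le10h$ sum to $20K$ over all relays. Hence the zone arcs cost at least $20K-10hI+20J$. Adding up the four classes and using (5) and $D\ge11hk$, we get

$$\Gamma\ge2D\mu-10hI+20J+Z\ge2hk\mu+20J+\tfrac45Z .$$

Thus $\Gamma\ge 0$, and each of $k\mu$, $J$, $Z$, and $I$ is $O(\Gamma)$.

Call a zone *spoiled* if it has an intrusion or an arc decreasing the site index. At most $I+J$ zones are spoiled.

In an unspoiled zone, only the visit starting at $s_0$ can serve the opening block at $s_0$. This block is the last opening block, so that visit serves no other. Then only the visit starting at $s_1$ can serve the opening block at $s_1$, and so on. The closing blocks are treated symmetrically, starting from $s_{c+1}$. So the relay is regular, and each visit starts at the site of its opening block and ends at the site of its closing block.

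*Step 2: bad routes.* A route is *bad* if at least one of the following holds:

(a) it is spare at some checkpoint;

(b) its stray arcs have total length at least $1$;

(c) it visits a spoiled zone;

(d) its load is at most $q-\lambda K/2$.

Conditions (a), (b), and (c) hold for at most $6k\mu$, $Z$, and $I+h(I+J)$ routes, respectively. The total unused capacity is $\mu q$, and $q\le600h^2kK\lambda$ by (1). So (d) holds for $O(k\mu)$ routes. Altogether, $O(\Gamma)$ routes are bad. We call the others *good*.

*Step 3: how a good route moves.* At each checkpoint, a good route has a station, namely that of the spot it serves in the chosen sweep. Suppose that it has stations $A\ne A'$ at two consecutive checkpoints separated by trails. Between the two chosen sweeps, it uses only stray arcs and trail arcs. We claim the following.

(M) The route uses an arc of a trail $P$ with origin $A$ and, not earlier, an arc of a trail $P'$ with destination $A'$. If these are entry trails of a session $k+b$, then $P=P'$.

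Consider a trail whose origin is not $A$. By (T), any of its arcs that starts closer than $5$ to $A$ leads towards $A$. As the stray arcs total less than $1$, the route stays within distance $2$ of $A$ until it first uses an arc of a trail with origin $A$. Symmetrically, it stays within distance $2$ of $A'$ after its last arc of a trail with destination $A'$. Since $|A-A'|\ge10$, both arcs exist and occur in the stated order.

The entry trails of a session $k+b$ are at least $10$ apart, so stray arcs cannot take the route from one to another. This proves (M).

Also, a good route that is at a lot when an active period begins visits no zone in this period, because such a visit would be an intrusion. It uses only stray arcs there and keeps its station.

*Step 4: every good route follows a track.* Lemma 3 applies to a good route and gives tracks $\tau,\tau'$ with $g(\tau)-K<g(\tau')\le g(\tau)$. By the definition of the tags, they belong to the same batch $b$.

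At the second checkpoint of session $b$, the route is at the origin of the exit trail of $\tau$. At the third checkpoint no spot is at a site, so its station changes. By (M), the new station is the lot of a track $\tau''$ of batch $b$ whose exit trail is not earlier than that of $\tau$. Thus $g(\tau'')\ge g(\tau)$.

The route must leave this lot, say $\hat s_j$, to make its initial visit in a second relay. Only entry trails of the sessions after session $k$ start at lots. So, by Step 3, its next station is the site $s_j$ of the same place, at the first checkpoint of such a session. There it serves the opening block of seat $j$ of a second relay, which must be the seat of $\tau'$.

Consequently, $\tau'$ and $\tau''$ have the same lot, and $\tau'=\tau''$ by (3). Now $g(\tau)\le g(\tau')\le g(\tau)$, so $\tau'=\tau$ and the route follows $\tau$.

Finally, a vertex is proper whenever both its zones are unspoiled and visited only by good routes. By Lemma 3, a bad route visits at most two unspoiled zones. So only $O(\Gamma)$ vertices are not proper. ∎

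**Theorem 2.** Assume ETH and fix $d\ge2$. There is a constant $C$ such that no algorithm finds $(1+\varepsilon)$-approximate solutions of the single-depot CVRPTW in $\mathbb R^d$, with $p$ and $q$ in the input, in time

$$f(\varepsilon)\,n^{\varepsilon^{-(d+1)}/\log^C(1/\varepsilon)}$$

for all sufficiently small $\varepsilon$. The same holds for the fleet version, with $f(K,\varepsilon)$ in place of $f(\varepsilon)$.

*Proof.* Apply the construction to an instance from Fact 2. If it is satisfiable, (4) holds.

Otherwise, every labeling violates at least $\gamma|E|\ge\gamma K/6$ edges. By Lemmas 2 and 4, a solution of cost at most $B+K$ yields a labeling that violates $O(\Gamma)$ edges. Hence every solution costs at least $B-1+\gamma'K$ for a constant $\gamma'\in(0,1]$.

Take $\varepsilon=1/\lceil8D/\gamma'\rceil$. For large $K$,

$$(1+\varepsilon)(B+1)\le B+1+3\gamma'K/8<B-1+\gamma'K .$$

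So an algorithm for either version distinguishes the two cases. Here $\varepsilon^{-(d+1)}=\Theta(|V|)$, $K=\Theta(|V|)$, and $n=K^{O(1)}\sigma^2$. The running time is therefore $f_1(|V|)\,\sigma^{O(|V|/\log^C|V|)}$ for a computable $f_1$. For $C=C_0+1$, this contradicts Fact 2. ∎

*Remark.* For the CVRPTW itself, Theorems 1 and 2 remain true under the restriction $p,q\le n^\beta$, for any fixed $\beta>0$. It suffices to add $\lceil n^{1/\beta}\rceil$ customers at the depot to the first window, which does not change the optimum. All locations can also be made distinct. Moving each customer by at most $1/(20n)$ changes the cost of any solution by at most $1/10$, and both proofs tolerate this.

## 6. A NEARLY MATCHING SCHEME FOR A BOUNDED FLEET

We now show that the power $d+1$ in Theorem 2 cannot be increased for the fleet version. The scheme has three ingredients.

(i) In the spirit of (Haimovich and Rinnooy Kan, 1985), we separate a few *outer* routes from the *inner* ones. Only the outer loads are recorded exactly.

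(ii) As in (Das and Mathieu, 2015), the other loads are rounded, and excess customers are moved to new routes. We choose these customers so that their windows do not interleave.

(iii) Between two windows, we restrict the position of a vehicle to $O(\log n)$ candidates, for fixed $K$ and $\varepsilon$.

Let $\varepsilon\le1$, and assume $p,q\le n$. Denote by $r(x)$ the distance from $x$ to the depot. Move the customers to a grid of step $\varepsilon\max_x r(x)/n$ through the depot. This changes the cost of any solution by $O(\varepsilon)\mathrm{OPT}_K$. After scaling, all points are integer points of $[0,\Lambda)^d$, where $\Lambda=O(n/\varepsilon)$ is a power of two and $\Lambda\ge n$. Customers at the depot are served separately at no cost.

Let $S^*$ be a solution of cost $\mathrm{OPT}_K$ with $K$ routes, some possibly empty. The $K_0=\min\{K,\lceil\varepsilon^{-(d+1)}\rceil\}$ routes reaching farthest from the depot are outer, and the others are inner. Let $\rho$ be the largest $r(x)$ on an inner route, or $0$ if there is none. Then

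$$\rho\le\varepsilon^{d+1}\,\mathrm{OPT}_K. \tag{6}$$

The scheme tries all values of $\rho$, of which there are at most $n+1$. Fix a power of two $\delta\in(\varepsilon/(4K),\,\varepsilon/(2K)]$. A *relaxed solution* serves all customers by $K$ routes that respect the windows. Its $K_0$ outer routes have load at most $q$. Its inner routes have load at most $(1+\delta)q$ and serve only customers with $r(x)\le\rho$.

**Lemma 5.** A relaxed solution $S$ can be turned in polynomial time into a feasible one of cost $(1+O(\varepsilon))w(S)+O(\rho\varepsilon^{-d})$.

*Proof.* Fix a linear order of the customers that agrees with the windows and with every route. A route $R$ of load $q+o$, where $0<o\le\delta q$, contains at least $1/\delta$ disjoint segments of $o$ consecutive customers. At least half of them, hence at least $K$, have length at most $2\delta w(R)\le\varepsilon w(R)$. Call these segments candidates.

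We use the moving knife rule of (Dubins and Spanier, 1961). Select the candidate that ends first. Discard the other candidates of its route and all candidates that begin before it ends, and repeat. In each round, every other route loses at most one candidate. So each overloaded route gets a selected segment, and the selected segments follow one another in time. Together they contain at most $K\delta q\le q$ customers. Cut them out of their routes.

Group these segments by the position of their first customer $x$. Two segments share a group if they have the same index $j$ with $2^{-j-1}\rho<r(x)\le2^{-j}\rho$, and their first customers lie in one cell of the grid of step $\varepsilon2^{-j}\rho$. Serve each group by one new route in time order.

There are $O(\varepsilon^{-d})$ groups for each $j$, so travel to and from the depot costs $O(\rho\varepsilon^{-d})$ in total. A segment taken from $R$ adds at most twice its length plus the diameter of its cell. This is $O(\varepsilon)w(R)$, because $w(R)\ge2r(x)$. ∎

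The next lemma uses phase counting, as in the analysis of paging (Sleator and Tarjan, 1985).

**Lemma 6.** In polynomial time, one can compute sets $Q_0,\dots,Q_p$ of $O(K\delta^{-d}\log\Lambda)$ integer points each, where $Q_0$ and $Q_p$ contain only the depot, with the following property. At extra cost $O(\varepsilon)w(S^*)$, every route of $S^*$ can be made to pass, for each $t$, through a point of $Q_t$ after its customers of windows $1,\dots,t$ and before its other customers.

*Proof.* For $x\in X_j$ and $t\ge j$, let $\ell(x,t)$ be the least $\ell\ge0$ such that $X_j\cup\dots\cup X_t$ meets at most $2^dK$ cells of the grid of step $2^\ell$. Obtain $x_t$ from $x$ by rounding its coordinates down to multiples of $\max\{1,\delta2^{\ell(x,t)}\}$.

For $0<t<p$, let $Q_t$ consist of the depot and all points $x_t$. For given $t$ and $\ell$, the customers with $\ell(x,t)=\ell$ lie in at most $2^dK$ cells. Each cell yields at most $\delta^{-d}$ rounded points. This gives the size bound.

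Fix a route. Before its first customer, it waits at the depot. Let $x$ be its last customer in a window $j<p$. Let $t'<p$ be the largest index such that it serves nobody in windows $j+1,\dots,t'$. Insert $x_j,\dots,x_{t'}$ after $x$.

Put $\ell=\ell(x,t')$. Since $\ell(x,t)$ is non-decreasing in $t$, the detour is bounded by a geometric sum and is $O(\delta2^\ell)$. It is zero if $\ell=0$. If $\ell\ge1$, then within windows $j,\dots,t'$ some route of $S^*$ meets more than $2^d$ cells of step $2^{\ell-1}$. That route travels at least $2^{\ell-1}$ between customers of these windows.

For the fixed route, the intervals $[j,t']$ are disjoint. So its detours total $O(\delta)w(S^*)$. It remains to sum over the $K$ routes. ∎

Within a window, we use the Structure Theorem of (Arora, 1998). Take a randomly shifted dissection of the cube into boxes, of depth $O(\log\Lambda)$, with $(\varepsilon^{-1}\log\Lambda)^{O(1)}$ portals on each facet. Any polygonal path with integer vertices can be replaced by a path with the same ends, through the same vertices, that crosses each facet only at portals and at most $(2/\varepsilon)^{O(1)}$ times. The expected length grows by a factor of at most $1+\varepsilon$. Arora states the theorem for tours; his proof bounds this expectation and applies equally to paths with fixed ends.

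**Theorem 3.** For every fixed $d\ge1$, the fleet version of the single-depot CVRPTW in $\mathbb R^d$, with arbitrary $p$ and $q$, can be solved in time

$$f(K,\varepsilon)\,n^{O(\varepsilon^{-(d+1)})}.$$

*Proof.* Apply Lemma 6 to $S^*$. Then apply the Structure Theorem to each part of a route between its points of $Q_{t-1}$ and $Q_t$. Such a part serves only window $t$, so its customers may be reordered. By linearity of expectation, some shift gives total length $(1+O(\varepsilon))\mathrm{OPT}_K$. We try all $O(\Lambda^d)$ shifts.

Build a balanced binary tree over the windows. Attach to leaf $t$ a copy of the dissection, responsible for the customers of $X_t$. The resulting tree has $l=O(\log\Lambda)$ levels. We run dynamic programming on it. An entry specifies the following data for each of the $K$ routes.

- At a node covering windows $t+1,\dots,t'$: a starting point in $Q_t$ and an end point in $Q_{t'}$.
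- At a box of window $t$: such points in $Q_{t-1}$ and $Q_t$, and the ordered list of portals where the route enters and leaves the box.
- At every node: an upper bound on the number of the node's customers that the route serves. For an outer route, it is an integer in $[0,q]$. For an inner route, it is $0$ or a power of $1+\delta/(2l)$ in $[1,2q]$.

Each entry stores the least total length found for it. A smallest box contains one integer point. There we try all sets of routes that stop at this point, allowing inner routes only if it is within $\rho$ of the depot. We check that the integer parts of their bounds sum to at least the number of customers there.

At any other node, we try all compatible combinations of entries of its children. We add their lengths and their load bounds, and round the inner bounds up. At the root, we accept inner bounds up to $(1+\delta)q$.

After shortcutting, every accepted entry gives a relaxed solution. Rounding inflates a load by a factor of at most $(1+\delta/(2l))^l\le1+\delta$, so the modified $S^*$ is represented. For the right $\rho$ and shift, we thus obtain a relaxed solution of cost $(1+O(\varepsilon))\mathrm{OPT}_K$. By Lemma 5 and (6), it yields a feasible solution of cost $(1+O(\varepsilon))\mathrm{OPT}_K$. We output the cheapest feasible solution over all trials and rescale $\varepsilon$ by a constant.

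A node has at most $(n+1)^{K_0}(\log\Lambda)^{f_1(K,\varepsilon)}$ entries and at most $2^d$ children. The numbers of nodes and trials are polynomial in $n/\varepsilon$. Since $(\log\Lambda)^{f_1(K,\varepsilon)}\le f_2(K,\varepsilon)\,n$, the time bound follows. ∎

## 7. CONCLUSION

Unless FPT = W[1], the efficient schemes for the Euclidean CVRPTW cannot be extended to polynomially growing $p$ and $q$, even for a single depot on a line. Under ETH, for $d\ge2$, the best exponent of $n$ for the single-depot fleet version is $\varepsilon^{-(d+1)}$, up to a polylogarithmic factor. The lower bound applies to every scheme for the unrestricted problem.

Our lower bounds require both $p$ and $q$ to grow, and they do not exclude a PTAS. It remains to decide whether the dependence on $K$ in Theorem 3 can be removed, to find the right exponent on the line, and to determine whether an EPTAS exists whenever $\min\{p,q\}=n^{o(1)}$.
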